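# Every All-Small Game Occurs in Domineering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for every short all-small game $G$ and every dyadic rational $x$ there is a single-component Domineering position with value $x+G$. This position, together with some isolated squares, can be reached by alternating play from an empty rectangular board. Two consequences stand out.

First, every nimber $*n$ occurs in standard Domineering. Uiterwijk and Barton found nimbers up to $*3$ and posed the existence of $*4$ as a challenge.

Second, the values of Domineering contain a copy of the whole partially ordered group of short games, and every short game is the atomic weight of a Domineering position.

## 1. Introduction

In Domineering two players take turns covering two adjacent empty squares of a board. Left places her dominoes vertically, Right places his horizontally, and a player without a move loses. The game is a standard example in Combinatorial Game Theory (CGT) [2, 5], yet little is known about which values it takes.

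Uiterwijk and Barton [12] tabulated all single-component positions of at most 15 squares. They constructed every number and every multiple of $\uparrow$, and found $*2$ and $*3$ in standard play. Their first challenge asks for a position with value $*4$. We show that *every* short all-small game occurs, with any dyadic rational added to it.

The difficulty is that a domino which can be placed later can also be placed now. A part of the board meant to represent an option cannot be locked away until that option is chosen. We therefore make early play there unprofitable. Our building blocks, called *capsules*, have value $0$, but take the value $\gamma+G$ when one square is added, where $\gamma$ is a small positive number. If Right enters a capsule early, he hands this number to Left. If Left enters early, she creates a shortage of squares for her own later moves.

Section 2 collects the background. Section 3 describes the building blocks, and Section 4 determines the values of positions assembled from them. Section 5 shows that these values include all all-small games. Section 6 gives conclusions and open problems. All proofs are by hand.

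## 2. Background

We review earlier work (Subsection 2.1), the facts we need from CGT (Subsection 2.2), and some inequalities for Domineering (Subsection 2.3). We then evaluate seven small positions (Subsection 2.4).

### *2.1. Related Research*

Families of Domineering values were computed by Conway [5], Berlekamp, Conway and Guy [2], Berlekamp [1], Wolfe [13] and Kim [9]. Guy asked whether $*2$ occurs. Drummond-Cole [6] found it on boards with holes, before Uiterwijk and Barton [12] found $*2$ and $*3$ in standard play. We know of no earlier position with a larger nimber as value. The highest known temperature is $33/16$, found by Mazur, and it is open whether the temperature is bounded (see [8]).

Carvalho and Santos [3] gave the first ruleset attaining all short games. Suetsugu [11] gave further examples, and one attaining all all-small games. Clow and McKay [4] gave a placement game on directed graphs that attains all short games. In these rulesets the order of the moves affects their legality. Placement games in which it does not, such as Domineering, were studied by Huntemann [7]. She realized all numbers and nimbers when the rules may be chosen freely within that class.

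### *2.2. Facts from the Combinatorial Game Theory*

All games are short and played under normal play. We write $X\lhd Y$, or $Y\rhd X$, for $X\not\ge Y$. The following facts are in [10]. We use every statement also in its mirror form, with the players exchanged.

The *stops* of a number equal that number. For any other game, $LS(X)=\max RS(X^L)$ and $RS(X)=\min LS(X^R)$. Stops are monotone and are unchanged by adding an infinitesimal. For all games,
$$RS(X)\le LS(X),\qquad RS(X^L)\le LS(X),$$
$$RS(X+Y)\ge RS(X)+RS(Y),\qquad LS(X+Y)\ge LS(X)+RS(Y).$$
Let $x$ be a number. If $RS(X)>x$, then $X>x$. If $X$ is not equal to a number and all $X^R\rhd x$, then $X\ge x$ (number avoidance).

A game is *all-small* if in every subposition either both players can move or neither can. Such a game is infinitesimal and lies between $n{\cdot}{\downarrow}$ and $n{\cdot}{\uparrow}$ for some $n$. For all-small $a,b$ we have $\{x+a\mid x+b\}=x+\{a\mid b\}$.

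Our positions will carry an additive *constant* for bookkeeping. "Move" always means a move outside this constant.

**Lemma 1.** *Let the constant of $X$ be a multiple of $1/2$.*

(a) *If $X\lhd 1/2$ and all $X^L\lhd 0$, then $X\le0$.*

(b) *Let $\varepsilon\le1/4$ be a power of $1/2$. If all $RS(X^L)\le-2\varepsilon$ and some $X^R\le0$, then $X\le-\varepsilon$.*

(c) *If $x$ is a number, $X\rhd x$, and all $LS(X^R)>x$, then $RS(X)>x$.*

*Proof.* Give the constant $k$ the form $\{k-\frac12\mid k+\frac12\}$. Then (a) is immediate. For (b), let Left start in $X+\varepsilon$. Her moves to $X^L+\varepsilon$ have negative Right stop. If she plays in $\varepsilon$ or in $k$, Right answers with the given move. Part (c) is clear both when $X$ is a number and when it is not. □

### *2.3. Cutting and Splitting*

We regard a position as a graph on its squares, with vertical and horizontal edges. For estimates we allow graphs that cannot be drawn in the grid. A *pendant* of a square is a neighbor that has no other edge. The next lemma is a form of the argument behind Conway's Bridge Splitting Theorem [5, 12].

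**Lemma 2.**

(a) *Cutting a vertical edge does not increase the value.*

(b) *Splitting a square without horizontal edges into two squares, one for each of its edges, does not decrease the value.*

(c) *Let $s$ have a vertical pendant and another vertical neighbor $s'$ without horizontal edges. Then cutting $ss'$ does not change the value.*

*Proof.* In (a) and (b), every move of Left in the smaller graph can be copied in the larger one, and Right's moves remain the same in both. In (c), whenever $ss'$ is playable, Left does at least as well by covering $s$ and the pendant, since Right can never use $s'$. □

A *wire* is a straight run of squares joining two other squares and having no sideways neighbors. A *tail* is such a run attached at one end only. A vertical wire or tail of length $m$ always carries the constant $-\lfloor m/2\rfloor$, and a horizontal one carries $+\lfloor m/2\rfloor$. Constants do not change during play.

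With this convention a detached wire is worth $0$. By Lemma 2(c), a tail of odd length is equivalent to a pendant, and so are two pendants of the same orientation at one square. By Lemma 2(a), a move inside a tail costs the mover at least $1$. To *clip* a vertical tail of odd length is to delete its free end square.

### *2.4. Seven Small Positions*

Figure 1 shows the positions we need. Their horizontal tails and wires of length 2 may have any positive even length.

```
C:  #         P:  # #       Q:  # # #     E:  #     #
    # # #         #             #             # # # #
                  # # #         # # #

W:        # # #     U:      #         F:      #
    #     #             # # z             # # z
    # # # #                 y # #             y # #
                            u                 u
                                              c p
```

Figure 1: Seven small positions. Each # and each lower-case letter is a square.

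| Position | Left's options | Right's options | Value |
|---|---|---|---|
| $C$ | $0$ | $1$ | $1/2$ |
| $P$ | $0,\ -1$ | $1/2,\ 1+*$ | $1/4$ |
| $Q$ | $0$ | $3/2$ | $1$ |
| $E$ | $1/2$ | $1+*$ | $1$ |
| $W$ | $1,\ 1/2,\ *$ | $5/4,\ 3/2+*,\ 2$ | $9/8$ |
| $U$ | $1/2,\ 0$ | $3/2$ | $1$ |
| $F$ | $1/2,\ -1/2,\ *,\ 1/4$ | $1,\ 3/2+*,\ 5/4$ | $3/4$ |

Table 1: Values, including the constants of wires and tails.

Right's moves inside wires and tails are dominated and are omitted from Table 1. In particular, a move inside the wire of $E$ leaves two even or two odd tails, and a value of at least $2$. The first option of $F$ is $U$ without $u$. Its value is $1/2$, as one sees by cutting $yz$ for the lower bound and cutting off the tail of $y$ for the upper bound.

## 3. Building Blocks

We define capsules (Subsection 3.1) and construct the simplest ones (Subsection 3.2). Two capsules are then combined into a fork (Subsection 3.3), and two forks into a new capsule (Subsection 3.4).

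### *3.1. Capsules*

A *capsule* $T$ is a position with a marked square, its *tip*. We write $T^+$ for $T$ with a vertical pendant added at the tip. Another square *hosts* $T$ if it is joined to the tip by a vertical wire of odd length, the *stem*. We allow the empty or *null* capsule, with $T=T^+=0$. Its stem is just an odd tail.

If $T$ is hosted in a position $X$, let $X_T$ be $X$ with $T$ replaced by the null capsule. Cutting the edge between stem and tip, or splitting the last square of the stem, gives
$$X_T+T\ \le\ X\ \le\ X_T+T^+. \tag{1}$$
These inequalities remain valid after corresponding moves. If Left covers the tip together with the last stem square, the upper bound even holds with the tail of $X_T$ clipped.

We write $U[T]$ for $U$ with the pendant of $z$ replaced by the stem of $T$. Likewise, $E[T]$ is $E$ with one pendant so replaced.

### *3.2. Leaves*

A *leaf* of *weight* $\gamma$ and *content* $g\in\{0,*\}$ is a capsule $T$ with three properties.

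- **(L1)** $T=0$ and $T^+=\gamma+g$.
- **(L2)** Every move of Right in $T$ leaves Right stop at least $\gamma$.
- **(L3)** In $T^+$, covering the added pendant leaves at most $\gamma$, and every other move of Left leaves a game $\lhd\,0$.

**Lemma 3.** *Leaves of both contents exist for every weight $2^{-k}$ with $k\ge2$.*

*Proof.* For $k\ge1$ and $\delta=2^{-k}$ we build capsules $D_k$ such that:

1. $D_k^+=\delta$. Covering the pendant leaves $0$, and Left's other moves in $D_k^+$ leave Left stop at most $-\delta$.
2. Right's moves in $D_k$ leave Right stop at least $2\delta$.
3. $D_k=0$, also when a vertical tail of even length is added at the tip.

For $D_1$ take one square with a horizontal tail of length 2.

Given $D_k$, let $H_k$ be a square that has a horizontal pendant and hosts $D_k$. Covering this square leaves $0$ if Left does it and $\delta$ if Right does it. If Left covers the last stem square and the tip, she leaves at most $-1/2$. By (1), her remaining options are negative and Right's remaining options exceed $\delta$. Hence $H_k=\{0\mid\delta\}=\delta/2$.

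The tip of $D_{k+1}$ is a new square. It hosts $D_k$ below it and, through a horizontal stem, a copy of $D_k$ reflected in a diagonal.

*Property 1.* Lemma 2(c) gives $D_{k+1}^+=D_k^+-H_k=\delta/2$. Covering the pendant leaves $\delta-\delta=0$. Covering the tip downwards leaves $-\delta$. Any other move in the lower stem or capsule leaves at most $-H_k$. By the mirror form of (1), a move in the reflected capsule leaves Left stop at most $\delta-2\delta$.

*Property 2.* Covering the tip leaves $\delta$. A move in the lower capsule leaves Right stop at least $2\delta-\delta/2$. Covering the reflected tip with the last square of its stem leaves at least $C=1/2$. Any other move in the horizontal stem or the reflected capsule leaves Right stop at least $H_k+\delta$.

*Property 3.* We have $D_{k+1}\ge H_k-\delta>-1/2$, so $D_{k+1}\ge0$ by Lemma 1(a). An even tail does not lower the value. Comparing with the odd tail that is one square longer shows that the value is at most $\delta/2$. Covering the tip with the tail leaves $-1$, and the same comparison shows that Left's other options are negative. So Lemma 1(a) applies again.

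Thus $D_{k+1}$ is a leaf of weight $\gamma=\delta/2$ and content $0$. For content $*$ take $T=H_k-\gamma$, with the host square as tip. The summand $-\gamma=\{-2\gamma\mid0\}$ counts as part of the leaf, not of the constant. Then $T=0$ and $T^+=*+\delta-\gamma=\gamma+*$. Property (L2) follows from the options of $H_k$. In $T^+$, covering the added pendant leaves $\gamma$, Left's move in $-\gamma$ leaves $*$, and her other options are negative. □

### *3.3. Forks*

A *fork* is shown in Figure 2, left. The squares $w$ and $v$ are joined by a horizontal wire of positive even length. The square $z$ hosts the *upper* capsule $A$, drawn upside down, and $v$ hosts the *lower* capsule $B$. A fork carries the additional constant $-3/2$. When a fork $N$ is considered on its own, $w$ has a vertical pendant.

```
            A
            :
            #                                w # # # # ... fork 1
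        # # z                                #
            y # #                            o # #
            u                                #
w # # # # v c p           fork 2 ... # # # # w
          #
          :
          B
```

Figure 2: A fork (left) and a branching capsule (right).

The intended moves are $\ell=cu$ for Left and $r=vc$ for Right. They give
$$N^\ell=A^++(E[B]-1),\qquad N^r=B^++(U[A]-1). \tag{2}$$
The second equation is immediate from $C=1/2$. For the first we need that the component containing $y$ and $z$ equals $A^++1/2$. Cutting $z$ from the stem gives the lower bound, since the part with $y$ and $z$ is then $\{0\mid1\}$. Cutting off the tail of $y$ makes $y$ a pendant of $z$, and Lemma 2(c) gives the upper bound.

Let $N_0$ be the fork with two null capsules.

**Lemma 4.**

(a) *Clipping the null stem of $U$ or $E$ leaves at most $3/4$.*

(b) *In $N_0$, every move of Left other than $\ell$, and the clipping of either stem, leaves Right stop at most $-1/8$.*

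(c) *In $N_0$, every move of Right other than $r$ leaves Left stop at least $1/4$.*

(d) $N_0=*$.

*Proof.* (a) Left's options are still at most $1/2$. Right covers $y$ in $U$, or the other end square of the wire in $E$. Cutting off the horizontal tail of the host shows that this leaves at most $1$. Apply Lemma 1(b).

(b) If Left covers $v$, she leaves $C+F-3/2=-1/4$. Right answers any other move except $\ell$ with $r$, leaving at most $-1/2$. After the upper stem is clipped, $r$ leaves at most $-1/4$. After the lower stem is clipped, all moves of Left, now including $\ell$, leave Right stop at most $-1/4$, while $r$ leaves $0$. Apply Lemma 1(b).

(c) Covering $v$ with a wire square leaves $1+*+F-3/2=1/4+*$. If Right covers $w$, Left covers $v$ and leaves $1+F-3/2=1/4$. The move $cp$ leaves $U+E-3/2=1/2$. Left answers all other moves with $\ell$. After a move in the row of $y$ or $z$, the part that $\ell$ detaches is worth at least $1$, so the total is at least $1/2$. After a move inside the wire the total is at least $1$.

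(d) Both $\ell$ and $r$ leave $0$. Apply Lemma 1(a) and its mirror form to $N_0+*$. □

### *3.4. Branching Capsules*

A *branching capsule* (Figure 2, right) consists of two forks $N_1,N_2$ and a square $o$ with a horizontal tail of length 2. Vertical wires of length 1 join $o$ to $w_1$ and to $w_2$. The tip is $w_1$, and there is an additional constant $-1/2$. Two applications of Lemma 2(c) give
$$T^+=N_1+N_2. \tag{3}$$

Without the added pendant, the three squares $w_1,o,w_2$ have only two vertical neighbors between them. Call a move of Right in $T$ an *opening* if it covers $v_1$ or $v_2$.

**Lemma 5.** *Let $T$ be a branching capsule whose four hosted capsules are $\ge0$.*

(a) *An opening at $v_1$ leaves at least $B_1^++N_2$, and symmetrically for $v_2$.*

(b) *Any other move of Right outside the hosted capsules leaves Left stop at least $1/8$.*

(c) $T\ge0$.

*Proof.* By symmetry, assume that the move is not in fork 2. Cut the edge below $o$, so that $N_2$ becomes a separate summand. The additional constants of the rest add up to $-2$.

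(a) By (1), the move $r$ leaves at least $U+Q-2+B_1^++N_2$. The other opening leaves at least $1+F+P-2+B_1^++N_2$. Table 1 gives the claim.

(b) By (1) we may take all hosted capsules to be null, so $N_2=*$. If Right covers $w_1$, then $o$ has its own pendant and Lemma 4(c) applies. The move $cp$ leaves at least $U+W-2+*=1/8+*$. After a move in the row of $y$ or $z$, the reply $\ell$ leaves at least $1+W-2+*$.

In the remaining cases also cut the edge above $o$. A move inside the wire, followed by $\ell$, then leaves at least $1/2+*$. A move in the row of $o$ leaves at least $1/2$.

(c) Again take the hosted capsules to be null. All of Right's options are $\rhd\,0$ by (a) and (b). Left's move $\ell$ leaves at least $W-3/2+*>-1/2$. Apply Lemma 1(a). □

## 4. Values of Assembled Positions

We define *regular* capsules and forks recursively, each with a weight and a content.

- Every leaf is a regular capsule.
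- A branching capsule is regular of weight $\gamma$ if both its forks are regular of weight $\gamma/2$. Its content is the sum of their contents.
- A regular capsule is *safe* if it is a leaf, or if the upper capsules of both its forks have content $\ge0$.
- A fork is regular of weight $\gamma$ if $A$ and $B$ are regular of weight $\gamma$ and $A$ is safe. Its content is $\{a\mid b\}$, where $a$ and $b$ are the contents of $A$ and $B$.

The *plan* of a regular fork is its tree of capsules together with the contents of its leaves. The plan does not specify the weight or the lengths of wires. We never look inside a leaf again.

**Theorem 1** (Fork Theorem for Domineering)**.** *Fix a plan. If $\gamma$ is a sufficiently small power of $1/2$, then every regular fork with this plan and weight $\gamma$ has value $\gamma$ plus its content.*

We use induction on the plan and assume $\gamma<1/8$. By (3), $A^+=\gamma+a$ and $B^+=\gamma+b$. So we must show that $N$ equals
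$$G=\{A^+\mid B^+\},$$
a game whose stops are both $\gamma$. We prove $N\ge G$ in Subsection 4.1 and $N\le G$ in Subsection 4.2.

### *4.1. Early Moves by Right*

To *prune* a fork or capsule $X$ is to replace some pairwise disjoint capsules in it by null capsules. If none is replaced, $X$ is *intact*. Let $\rho(X)$ be the original weight of $X$ minus the weights of the replaced capsules. Thus $\rho=0$ for a null capsule, and $\rho$ of a branching capsule is the sum over its two forks. For a fork $M$ with capsules $A,B$, and any capsule $S$ in it,
$$\rho(M)\le\min(\rho(A),\rho(B)),\qquad \rho(M_S)=\rho(M)-\rho(S).$$
By Lemma 5(c), every pruned capsule is $\ge0$. Hence $M\ge N_0=*$, and (2) gives $M^\ell\ge A^+$ and $M^r\ge B^+$.

**Lemma 6.** *Let $M$ be obtained by pruning $N$ or a fork in $N$.*

(a) *Every move of Right other than $r$ leaves Left stop greater than $\rho(M)$. Both $RS(M^r)$ and $RS(M)$ are at least $\rho(M)$.*

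(b) *If $M$ is not intact, then $LS(M)>\rho(M)$. Moreover, $LS(M^r)>\rho(M)$ or $M^r\ge\rho(M)$.*

*Proof.* We use induction on the number of non-null capsules. By (3), every capsule $S$ in $M$ satisfies $RS(S^+)\ge\rho(S)$. It satisfies $LS(S^+)>\rho(S)$ if it is neither intact nor null.

(a) Suppose Right moves in a leaf $S$, or plays an opening of a branching capsule $S$, turning it into $S'$. By (L2) or Lemma 5(a), $RS(S')\ge\rho(S)$. By (1), the whole position is at least $S'+M_S$. By induction, its Left stop exceeds $\rho(S)+\rho(M_S)=\rho(M)$.

All other moves except $r$ leave Left stop at least $1/8>\rho(M)$, by (1) and Lemmas 4(c) and 5(b). Next, $RS(M^r)\ge RS(B^+)\ge\rho(M)$. This proves $RS(M)\ge\rho(M)$ unless $M$ is a number. In that case $M\ge RS(M^\ell)\ge\rho(A)\ge\rho(M)$.

(b) We have $LS(B^+)>\rho(M)$ unless $A$ is intact and $B$ is null, and then $B^+=0=\rho(M)$. This proves the statement about $M^r$.

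If $B$ is not intact, then $LS(M)\ge RS(A^+)\ge\rho(A)>\rho(M)$. So let $B$ be intact. Then $A$ is not intact, $\rho(M)=\rho(A)$, and all of Right's options have Left stop greater than $\rho(M)$. By Lemma 1(c) it suffices to prove
$$A^+\ge\rho(A).$$

This is trivial if $A$ is null. Otherwise $A^+=M_1+M_2$, where we may assume that $M_1$ is not intact. Put $\rho_i=\rho(M_i)$. We have $M_2\rhd\rho_2$. If $M_2$ is not intact, this holds by induction. If it is intact, it holds because $A$ is safe, which gives $M_2^\ell\ge\rho_2$.

Since $LS(A^+)>\rho(A)$, we are done if $A^+$ is a number. Otherwise we use number avoidance. By induction, a move of Right in $M_1$ leaves a game that has Left stop greater than $\rho_1$ or is $\ge\rho_1$. Adding $M_2$ gives a game $\rhd\,\rho(A)$ in both cases. A move in $M_2$ leaves a game with Left stop greater than $\rho_2$ or Right stop at least $\rho_2$. Adding $M_1$ gives Left stop greater than $\rho(A)$ in both cases. □

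Now take $M=N$. We have $N^\ell\ge A^+$ and $N^r\ge B^+$. Every other option of Right has Left stop greater than $\gamma$, and so does his option $N+1/2$ in the constant. Hence $N\ge G$.

### *4.2. Early Moves by Left*

The *skeleton* of a position is obtained by replacing all leaves by null capsules. We first work with skeletons. Throughout, $\Gamma$ stands for $U$ or $E$.

Let $X$ be a skeleton fork, or $\Gamma[S]-1$ for a skeleton capsule $S$. For a fork $K$ in $X$, let $X/K$ be the result of playing $\ell$ in $K$ and dropping the detached summand, as in (2). We then call $K$ *played*. What remains of it has the form $E[\,\cdot\,]-1$.

Suppose some forks have been played. Split the last square of every stem that leads to a tip, and both vertical neighbors of every square $o$. This bounds the position from above by a sum of copies of $N_0=*$, one for each unplayed fork, and of the zero games $C-1/2$, $E-1$ and $U-1$. With Lemma 4 we obtain three observations.

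- **(O1)** Every move of Left other than an $\ell$, and every clipping of a null stem, leaves Right stop at most $-1/8$.
- **(O2)** The position is at most $0$ or at most $*$. If the number of unplayed forks is odd, any move $r$ leaves at most $0$.
- **(O3)** When bounding a stop from above, we may replace any capsule by a null capsule, or keep only a single fork with the capsules it hosts.

For (O3), note that the part split off is at most $0$ or at most $*$.

The *spine* of a branching capsule consists of its two forks and the spines of their lower capsules. Other capsules have an empty spine. Call a stop *clearly negative* if it is at most $-\varepsilon$ for some $\varepsilon>0$ that depends only on the plan. By (O1), (O2) and Lemma 1(b), we have the following test.

- **(O4)** If the number of unplayed forks is odd, and each further $\ell$ leaves a clearly negative Right stop, then the Left stop is clearly negative.

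**Lemma 7.** *If both forks of $S$ are played in the skeleton $\Gamma[S]-1$, the Right stop is at most $-1/16$.*

*Proof.* By (O3) we may take their lower capsules to be null. Let Right cover $v_2$ with a wire square, giving $Z_1$. Let Left then cover $w_2$, giving $Z_2$. Let Right then cover $v_1$ with a wire square, giving $Z_3$.

In $Z_1$ the square $s=w_2$ has an odd horizontal tail, and in $Z_3$ the square $s=w_1$ has one. After splitting, $s$ lies in a summand $*$, and the other summands are zero games as above. So Right leaves at most $0$ by covering $s$. A move of Left that does not cover $s$ leaves at most $-1/2+*$.

If Left covers $s$ in $Z_3$, she either takes the last vertical neighbor of $o$ or clips the stem of $\Gamma$. This leaves at most $-1/4$. By Lemma 1(b), $Z_3\le-1/8$. Therefore $RS(Z_2)\le-1/8$, and Lemma 1(b) gives $Z_1\le-1/16$. □

**Lemma 8.** *Let $S$ be a skeleton capsule and $M$ a skeleton fork. The following stops are clearly negative:*

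(a) *the Left stop of $(\Gamma[S]-1)/K$, for $K$ on the spine of $S$;*

(b) *the Left stop of $M/K/K'$, for distinct $K,K'$ on the spine of the lower capsule of $M$;*

(c) *the Right stop of $M/K$, for $K$ on the spine of the upper capsule of $M$.*

*Proof.* We prove (a) and then (b), by induction on the greatest depth of a played fork in the spine. By (O3) we discard all capsules that contain no played fork. In both cases the number of unplayed forks is odd.

(a) We check (O4). If $K$ is one of the two forks of $S$, use Lemma 7. Otherwise $K$ lies below a fork $J$ of $S$. A further $\ell$ in either fork of $S$ reduces by (O3) to the case just treated. Any other $\ell$ lies below $J$, and (b) applies to $J$ at smaller depth.

(b) Let $J_1,J_2$ be the forks of the lower capsule. If one of $K,K'$ lies below the other, apply (O3) and (a) with $\Gamma=E$. If both lie strictly below the same $J_i$, apply (O3) and (b) to $J_i$.

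Otherwise each $J_i$ is played or has a played fork below it, and we check (O4). A further $\ell$ at or below some $J_i$ creates one of the two situations just treated. It remains to consider $\ell$ in $M$ itself. If $J_1$ and $J_2$ are both played, use Lemma 7 with $\Gamma=E$. If some $J_i$ is unplayed, discard its lower capsule and use (a).

(c) Right plays $r$ in $M$, and (a) applies with $\Gamma=U$. □

We now restore the leaves. Let $\omega$ be the sum of their weights, which is a fixed multiple of $\gamma$. Choose $\gamma$ so small that $\omega$ is less than $1/8$ and less than all the margins $\varepsilon$ in Lemma 8. This is possible because the margins do not depend on the lengths of wires.

Let $Y$ be one of
$$U[A]-1,\qquad E[B]-1,\qquad N/K\ \ (K\text{ on the spine of }B),\qquad N,$$
with any set of leaves replaced by null capsules. By (1) and (L3), Left's moves in $Y$ are of two kinds.

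- A move inside a leaf $T$ leaves at most $Y_T+J$ for some $J\lhd0$.
- Any other move corresponds to a move or a clipping in the skeleton. The Right stop it leaves exceeds the one in the skeleton by at most $\omega$.

We claim that $Y\le0$ in the first three cases, by induction on the number of leaves. Moves of the first kind leave games $\lhd\,0$ by induction. Moves of the second kind leave negative Right stops. For a move that is not an $\ell$, this follows from (O1). For an $\ell$ on the spine, or in $N$ itself, it follows from Lemma 8(a) or (b). Any other fork lies on the spine of the upper capsule of some unplayed fork, so (O3) and Lemma 8(c) apply. As $LS(Y)\le\omega<1/2$, Lemma 1(a) proves the claim.

In the last case we show $Y\le G$ by the same induction. By (1), replacing leaves by null capsules does not increase any value. So (2) and the claim give $Y^\ell\le A^+$ and $Y^r\le B^+$. Moves inside leaves give games $\lhd\,G$ by induction.

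If Left plays $\ell$ in a fork $K$ on the spine of $B$, she leaves $Y/K\le0$ plus the detached summand. That summand has stops at most the weight of $K$, which is at most $\gamma/2$. Her remaining options have negative Right stop, as before, and so does her option $Y-1/2$ in the constant. Thus all her options are $\lhd\,G$, and $Y\le G$.

This completes the proof of Theorem 1. □

By (3), a regular capsule $T$ of sufficiently small weight $\gamma$ and content $g$ has $T^+=\gamma+g$. It also has $T=0$, since $0\le T\le E[T]-1\le0$.

## 5. All-Small Values in Domineering

It remains to determine the possible contents (Subsection 5.1) and to put the positions on a board (Subsection 5.2).

### *5.1. The Possible Contents*

Let $\mathcal B$ be the set of contents of regular capsules, and $\mathcal A\subseteq\mathcal B$ the set of contents of safe ones. Both contain $0$ and $*$. Call $\{a\mid b\}$ *simple* if $a\in\mathcal A$ and $b\in\mathcal B$. By definition, a sum
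$$S=\{a\mid b\}+\{a'\mid b'\}$$
of two simple games lies in $\mathcal B$, and it lies in $\mathcal A$ if $a,a'\ge0$. Since $0=\{*\mid*\}$ is simple, every simple game lies in $\mathcal B$.

We use two familiar devices, pairs of interchangeable moves and forced replies to large threats.

**Lemma 9.** *Let $S=\{a\mid b\}+\{a'\mid b'\}$, where $a,b,a',b'$ are arbitrary games.*

(a) *If $X\lhd a+b'$, and all Right options of $a+a'-X$ are $\ge0$, then $X\lhd S$.*

(b) *If $X\le a+b'$ and $X\le a'+b$, and $a+a'-X$ is $\ge0$ after any two consecutive moves of Right, then $X\le S$.*

*Proof.* (a) In $S-X$, Left moves to $a+\{a'\mid b'\}-X$. If Right takes $b'$, she wins by the first assumption. Otherwise she takes $a'$.

(b) Left answers a move in one summand of $S$ by moving in the other. Right's moves to $S-X^L$ lose by (a). □

**Lemma 10.** *Every all-small game lies in $\mathcal B$.*

*Proof.* *Step 1: large games.* Recall that $n{\cdot}{\uparrow}=\{0\mid(n-1){\cdot}{\uparrow}+*\}$ for $n\ge1$, and $n{\cdot}{\uparrow}+*=\{0\mid(n-1){\cdot}{\uparrow}\}$ for $n\ge2$. Also ${\uparrow}+*=\{0\mid*\}+\{0\mid0\}$. So all these games lie in $\mathcal B$. Adding $\{0\mid0\}$ shows that they lie in $\mathcal A$ for $n\ge2$.

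For $n\ge2$, Lemma 9(b) and its mirror form give
$$n{\cdot}{\downarrow}=\{0\mid n{\cdot}{\downarrow}\}+\{0\mid n{\cdot}{\downarrow}\}.$$
Indeed, play the multiples as sums of single ups and downs. Two moves of Right in $n{\cdot}{\uparrow}$ leave at least $(n-2){\cdot}{\uparrow}$. Two moves of Left in $2n{\cdot}{\downarrow}+n{\cdot}{\uparrow}$ change its value by $\Uparrow$, $\uparrow$, $*$ or $\Downarrow$, so it stays $\le0$.

Now $\Downarrow=\{*\mid0\}+\{*\mid0\}$ lies in $\mathcal B$. Whenever $n{\cdot}{\downarrow}\in\mathcal B$ with $n\ge2$, the identity puts it in $\mathcal A$. Then $(n+1){\cdot}{\downarrow}+*=\{n{\cdot}{\downarrow}\mid0\}$ is simple, and $(2n+2){\cdot}{\downarrow}\in\mathcal B$. Thus there are arbitrarily large $m$ such that $t=m{\cdot}{\uparrow}+*$ satisfies
$$t\in\mathcal A,\qquad 2t\in\mathcal A,\qquad -t\text{ is simple}.$$

Below, $t$ is always such a game, chosen large in terms of the games already given. Two moves in copies of $\pm t$ change the value by an amount bounded independently of $m$. So in the following uses of Lemma 9, the conditions on options hold automatically.

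*Step 2: $\mathcal A=\mathcal B$.* If $g$ is simple, then $g-t\in\mathcal B$, and therefore
$$g+t=\{2t\mid g-t\}+\{2t\mid g-t\}\in\mathcal A.$$
For simple $g$ and $h$ it follows that
$$g+h=\{g+t\mid g-t\}+\{h+t\mid h-t\}\in\mathcal A.$$
So $\mathcal A=\mathcal B$, and this set is closed under $(a,b)\mapsto\{a\mid b\}$.

*Step 3: sums.* Let $g,Y,Z$ be all-small, with $Z\le g\le Y$, all $g^L\lhd Z$, and all $g^R\rhd Y$. Then
$$g=\big\{\{t\mid Z\}\ \big|\ \{Y\mid-t\}\big\}. \tag{4}$$
To see this, subtract $g$ from the right-hand side and let Right start. If he moves to $\{Y\mid-t\}-g$, Left moves to $Y-g\ge0$. If he moves $-g$ to $-g^L$, Left moves to $\{t\mid Z\}-g^L$. Right then loses by moving to $Z-g^L$, and after any other move Left takes $t$. The argument with Left starting is symmetric.

Taking $Y=Z=g$ shows that every $g\in\mathcal B$ is simple. Hence $\mathcal B$ is closed under addition.

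*Step 4: several options.* Let $g$ be a nonzero all-small game whose options lie in $\mathcal B$. For each Left option, the game $Z=\{g^L\mid-t\}\in\mathcal B$ satisfies $g^L\lhd Z\le g$. Two games $Z_1,Z_2\le g$ in $\mathcal B$ can be merged into
$$Z=\{Z_1+t\mid-t\}+\{Z_2+t\mid-t\}\in\mathcal B.$$
By Lemma 9, $Z\le g$, and $g^L\lhd Z$ whenever $g^L\lhd Z_1$ or $g^L\lhd Z_2$. Repeated merging gives a game $Z\in\mathcal B$ as required in (4). The game $Y$ is built symmetrically. So $g\in\mathcal B$, and induction completes the proof. □

### *5.2. Positions on a Board*

**Theorem 2** (All-Small Theorem for Domineering)**.** *For every short all-small game $G$ and every dyadic rational $x$ there is a single-component Domineering position with value $x+G$. Alternating play from a suitable empty rectangle can leave exactly this position and some isolated squares.*

*Proof.* By Lemma 10 and Theorem 1 there is a regular capsule $T$ with $T^+=\gamma+G$, for all wire lengths of the prescribed parities.

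*Drawing.* We draw the capsules from the leaves upward. We keep the column of the tip, and two columns on each side of it, empty above the tip. The stem can then be as long as we like.

In a leaf, long stems move the smaller copies of $D_k$ far from the tip and from each other. In a fork, long stems put $A$ far above and $B$ far below the row of $v$. In a branching capsule, long horizontal wires then put one fork far to the right of the tip and the other far to the left. No unintended adjacencies arise.

*Adjusting the number.* Remove all constants, and the numerical summands of the leaves of content $*$. The squares of $T^+$ now have value $G+q$ for some dyadic $q$.

Extend the stem upward through squares $j_1,\dots,j_{n+1}$, separated by long odd wires, and end it with an odd tail. Let each of $j_1,\dots,j_n$ host a reflected copy of $D_k$ through a horizontal stem. Give $j_{n+1}$ an even horizontal tail. Applying Lemma 2(c) from the top down shows that the value is
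$$G+q-n2^{-k-1}+\tfrac12+\text{an integer}.$$
Choose $k$ and $n$ so that this differs from $x+G$ by an integer. Lengthening the vertical or the horizontal tail of $j_{n+1}$ by two squares adds $1$ or $-1$, respectively. So we can reach $x+G$ exactly.

*Reaching the position.* The position has no holes, and its only gaps of width one are of two kinds. One lies directly below the tail of each square $y$, and the other directly above the tail of each square $o$. Place a horizontal domino alongside each such tail to fill the gap.

The squares touching the resulting figure at a side or a corner now form a simple closed path. This is clear along wires and in leaves, and can be read from Figure 2 at the other junctions. A closed path in the grid has even length, so we can cover it with dominoes.

Enclose everything in a rectangle of height $2h$ with $h$ odd. Add dominoes outside the path until only isolated squares remain there. Two further columns consist of $h$ blocks of size $2\times2$. They can be tiled so as to change the excess of vertical over horizontal dominoes by $2$ or by $-2$. By adding such columns we make the excess $0$ or $1$. The dominoes are disjoint, so the players can place them alternately, Left first. □

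Nimbers are all-small, so the next theorem follows at once. The case $n=4$ is Challenge 1 of [12].

**Theorem 3** (Nimber Theorem for Domineering)**.** *For every integer $n\ge0$ there is a single-component position with value $*n$ that arises in standard Domineering.*

The Norton product $G\mapsto G{\cdot}{\uparrow}$ is an additive order embedding of the short games into the all-small games, and $G{\cdot}{\uparrow}$ has atomic weight $G$ [2, 10]. This gives a second consequence.

**Corollary 4.** *The values of single-component Domineering positions contain a subgroup that is order-isomorphic to the group of all short games. Every short game is the atomic weight of such a position.*

## 6. Conclusions and Future Research

Domineering attains every short all-small value, and it does so with tree-shaped positions that arise in ordinary play. In particular its nimbers are unbounded. The mechanism is the Fork Theorem, which shows that a small numerical bonus can enforce an order of play that the rules do not enforce.

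Two limitations remain. Our positions are far too large for endgame databases, and we have made no attempt to shrink them. Also, we do not claim that every short game occurs, which would require unbounded temperatures. We suggest two challenges.

**Challenge 1.** *Determine how the size of the smallest position with value $*n$ grows with $n$.*

**Challenge 2.** *Decide whether there is a $\tau>0$ such that every short game whose subpositions all have temperature at most $\tau$ occurs in Domineering.*

## References

[1] E.R. Berlekamp, Blockbusting and Domineering, *J. Combin. Theory Ser. A* 49 (1988) 67–116.

[2] E.R. Berlekamp, J.H. Conway, R.K. Guy, *Winning Ways for Your Mathematical Plays*, 2nd ed., A K Peters, 2001–2004.

[3] A. Carvalho, C.P. Santos, A nontrivial surjective map onto the short Conway group, in: *Games of No Chance 5*, Cambridge University Press, 2019.

[4] A. Clow, N.A. McKay, Digraph placement games, arXiv:2407.12219.

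[5] J.H. Conway, *On Numbers and Games*, Academic Press, 1976.

[6] G.C. Drummond-Cole, Positions of value $*2$ in generalized Domineering and chess, *Integers* 5 (2005) G06.

[7] S. Huntemann, Game values of strong placement games, arXiv:1908.10182.

[8] S. Huntemann, N.A. McKay, C. Tennenhouse, PArcK trees can get as hot as you want, arXiv:2610.24117.

[9] Y. Kim, New values in Domineering, *Theoret. Comput. Sci.* 156 (1996) 263–280.

[10] A.N. Siegel, *Combinatorial Game Theory*, American Mathematical Society, 2013.

[11] K. Suetsugu, New universal partizan rulesets and a new universal dicotic partisan ruleset, arXiv:2301.05497.

[12] J.W.H.M. Uiterwijk, M. Barton, New results for Domineering from Combinatorial Game Theory endgame databases, arXiv:1506.03949.

[13] D. Wolfe, Snakes in Domineering games, *Theoret. Comput. Sci.* 119 (1993) 323–329.
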